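# Minimax Estimation of Aggregate Networks in Dependent Gaussian Graphical Models with Partially Paired Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-layer Gaussian graphical model of Xie, Liu and Valdar (2016), the expression of $p$ genes in a tissue is the sum of a systemic and a tissue-specific vector, each with a sparse precision matrix. The aggregate network is the precision matrix of this sum. It is identifiable from one tissue, yet we show that measuring other tissues in the same individuals changes the exponent of its minimax rate.

Let each tissue be measured in $n$ individuals, $m$ of whom are shared by all tissues, and put $m_*=\max(m,\log p)$. Fix a degree bound $d$, an eigenvalue ratio $\kappa>1$ and an integer neighborhood growth rate $2\le b\le d/2$. When $n/\log p$ is large and $p$ exceeds a specified power of $n/m_*$, the minimax squared error for a column of the aggregate network has order

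$$\psi=\frac{\log p}{m_*^{1-\gamma}n^{\gamma}},\qquad \gamma=\frac{\log \rho^{-2}}{\log (b\rho^{-2})},\qquad \rho=\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1},$$

and the minimax error for an entry has order $n^{-1/2}+\psi$. The exponent $\gamma$ can be arbitrarily small. Under degree and eigenvalue bounds alone, with $d\ge4$ and $p$ large, detecting an aggregate partial correlation of $1/7$ requires a number of unpaired samples exponential in $\kappa^{1/2}$. A number of paired samples polynomial in $d$, $\kappa$ and $\log p$ suffices.

**Keywords:** aggregate network, Gaussian graphical model, latent variable, minimax lower bound, paired design, sparsity

## 1 Introduction

A Gaussian graphical model encodes conditional independence through the zeros of a precision matrix. When the graph is sparse, it can be estimated from far fewer observations than variables (Meinshausen and Bühlmann, 2006), and the limits of such estimation are well understood. Cai et al. (2016) obtained minimax rates in matrix norms. Ren et al. (2015) showed that, for graphs of degree $s$ in sufficiently high dimension, one entry has minimax rate $n^{-1/2}+s(\log p)/n$. For several related graphs with independent samples, Guo et al. (2011) and Danaher et al. (2014) proposed joint estimators.

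Xie et al. (2016) considered categories that are dependent, such as tissues taken from the same mouse. Their model is

$$Y_k=Z+X_k\qquad(k=1,\ldots,K),\tag{1}$$

where the systemic vector $Z$ and the category-specific vectors $X_k$ are independent and Gaussian, with sparse precision matrices $\Omega_0$ and $\Omega_k$. When every individual is measured in every category, they estimate these layers with Frobenius error of order $\{(p+q)(\log p)/n\}^{1/2}$, where $q$ counts the nonzero off-diagonal entries. They also observe that the aggregate network $(\Omega_0^{-1}+\Omega_k^{-1})^{-1}$ is usually dense. In most of the simulations of their Section 4.3, it is better estimated by combining the estimated layers than by single-layer methods.

Two things could explain this gain: sparsity is imposed on the right matrices, and the samples are paired. The aggregate network depends only on the marginal law of $Y_k$. It is therefore natural to hope that sparsity of the layers is enough, and that the paired design can be dropped.

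In this paper we show that it cannot, and we determine how much pairing is needed. Suppose that $m$ of the $n$ individuals in each category are paired. Under the conditions of Section 3, the aggregate network has the rates of a single sparse graph of degree

$$s=\{n/\max(m,\log p)\}^{1-\gamma},$$

where $\gamma\in(0,1)$ depends explicitly on the conditioning of the layers and the growth of their graphs. The squared error for a column thus ranges from $(\log p)/n$ under full pairing to $\{(\log p)/n\}^\gamma$ without pairing. Between these extremes, the effective sample size is the geometric mean $m^{1-\gamma}n^\gamma$. To our knowledge, neither lower bounds for aggregate networks nor rates under partial pairing were previously available.

Existing lower bounds do not give this result, because the least favorable graphs of Ren et al. (2015) have nodes of growing degree, whereas our layers have bounded degree. Our example uses a tree to connect two genes to many others. Reversing the signs of some edges in the category-specific layer disconnects the interior of the tree from these genes in the aggregate. Each category alone then exhibits two hubs with many weak edges, while paired data reveal the tree.

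Several ingredients come from earlier work. We use the Chebyshev approximation of sparse inverses due to Demko et al. (1984), and a mixture over random supports as in Ren et al. (2015). Adding a sparse correction to a pilot estimate is familiar from transfer learning (Li et al., 2022), and our last step is the bias correction of Janková and van de Geer (2015). The other categories act as privileged information in the sense of Vapnik and Vashist (2009). The closest result we know of that kind is by Karlsson et al. (2022), who showed by a Rao–Blackwell argument that intermediate states of a Gaussian Markov chain can be used to improve on least squares; see also Jin and Rothenhäusler (2022). Here the comparison is with all estimators, and the improvement is a power of $n$.

## 2 Methodology

### 2.1 Problem formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_\infty$ for the largest absolute entry, and $e_j$ for the $j$th coordinate vector. The graph of a precision matrix joins $i\ne j$ when its $(i,j)$th entry is nonzero. Throughout, $K\ge2$ and $p\ge3$.

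In model (1), let $Z\sim\mathcal N(0,\Sigma_0)$, $X_k\sim\mathcal N(0,\Sigma_k)$ and $\Omega_k=\Sigma_k^{-1}$. We observe $(Y_1,\ldots,Y_K)$ on $m$ *paired* individuals. For each $k$, we also observe $Y_k$ alone on $n-m$ further individuals. All individuals are independent. The design of Xie et al. (2016) has $m=n$, and independent categories correspond to $m=0$.

Our target is the aggregate network of the first category,

$$\Theta=\Sigma_+^{-1},\qquad \Sigma_+=\Sigma_0+\Sigma_1 .$$

Its $j$th column, $\theta_j$, determines the regression of gene $j$ on the other genes. For $\kappa>1$ and integers $d\ge1$ and $b\ge2$, let $\mathcal F(d,b,\kappa)$ be the set of $(\Omega_0,\ldots,\Omega_K)$ satisfying the following conditions.

*Condition* 1. The eigenvalues of each $\Omega_k$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

*Condition* 2. The graph of each $\Omega_k$ has maximum degree at most $d$.

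*Condition* 3. For each $k\ge1$, in the union of the graphs of $\Omega_0$ and $\Omega_k$, every ball of integer radius $t\ge0$ has at most $8b^t$ nodes.

Condition 1 is a rescaled form of the eigenvalue condition of Xie et al. (2016). Condition 3 only names the growth rate: for $d\ge2$, Condition 2 implies it with $b=2d-1$.

For $n\ge\log p$, define

$$\rho=\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1},\qquad \gamma=\frac{\log\rho^{-2}}{\log(b\rho^{-2})},\qquad m_*=\max(m,\log p),$$

$$s=(n/m_*)^{1-\gamma},\qquad \psi=s(\log p)/n .$$

Let $r$ be the smallest nonnegative integer with $(b\rho^{-2})^r\ge n/m_*$. Since $(b\rho^{-2})^{1-\gamma}=b$ and $(b\rho^{-2})^{-\gamma}=\rho^2$,

$$s\le b^r\le bs,\qquad \rho^2\psi\le \rho^{2r}\,\frac{\log p}{m_*}\le\psi .\tag{2}$$

### 2.2 Pilot estimate of the layers

Set aside $m_1=\lfloor m/3\rfloor$ paired individuals. If $m<3\log p$, put $\tilde\Omega_0=\tilde\Omega_1=I$. Otherwise, following the one-step method of Xie et al. (2016), form

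$$\hat\Sigma_0=\frac1{m_1}\sum_{i=1}^{m_1}y_{1,i}y_{2,i}^{\mathrm T},\qquad \hat\Sigma_1=\frac1{m_1}\sum_{i=1}^{m_1}y_{1,i}y_{1,i}^{\mathrm T}-\hat\Sigma_0 .$$

Then let $\tilde\Omega_k$ minimize $\|\Omega^{-1}-\hat\Sigma_k\|_\infty$ over the compact set of symmetric matrices satisfying Conditions 1 and 2. In either case, write

$$\tilde\Sigma_k=\tilde\Omega_k^{-1},\qquad \tilde\Theta=(\tilde\Sigma_0+\tilde\Sigma_1)^{-1},\qquad \tilde F_k=\tilde\Sigma_k\tilde\Theta\qquad(k=0,1).$$

### 2.3 Correction from a single category

Let $L=8(2d+1)b^r$. We search for $\theta_j$ in the set

$$\mathcal C_j=\{\tilde\Theta e_j+\tilde F_0^{\mathrm T}x_0+\tilde F_1^{\mathrm T}x_1:\ x_0\text{ and }x_1\text{ each have at most }L\text{ nonzero entries}\}.$$

The following proposition shows that the approximation error of this set is the product of the pilot error and a geometric factor. This product is the source of the geometric mean in $\psi$.

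**Proposition 1.** *Suppose that Conditions 1 and 2 hold and that $\|\Omega_k-\tilde\Omega_k\|\le\eta$ for $k=0,1$. Then $\|\Theta-\tilde\Theta\|\le\kappa\eta$. If Condition 3 also holds, each $\mathcal C_j$ contains a vector $\theta_j^\circ$ with $\|\theta_j^\circ-\theta_j\|\le2\kappa\eta\rho^r$.*

From the remaining individuals measured in category 1, take two disjoint groups of size $\lfloor n/3\rfloor$. Let $S$ and $S'$ be their sample second-moment matrices of $Y_1$. We estimate columns and entries by

$$\hat\theta_j\in\operatorname*{argmin}_{x\in\mathcal C_j}\,(x^{\mathrm T}Sx-2e_j^{\mathrm T}x),\qquad 
\hat\Theta_{ij}=e_j^{\mathrm T}\hat\theta_i+e_i^{\mathrm T}\hat\theta_j-\hat\theta_i^{\mathrm T}S'\hat\theta_j .\tag{3}$$

If the minimum is not attained, we put $\hat\theta_j=\tilde\Theta e_j$.

## 3 Asymptotic properties

We first give matching upper and lower bounds. All proofs are in the appendices.

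**Theorem 3.1 (Upper bounds).** *There is a constant $C$, depending only on $(d,b,\kappa)$, with the following property. If $n\ge C\log p$ and $0\le m\le n$, then throughout $\mathcal F(d,b,\kappa)$,*

$$\mathrm{pr}\Big(\max_j\|\hat\theta_j-\theta_j\|^2>C\psi\Big)\le 3/p,$$

*and, for all $i,j$ and $t>0$,*

$$\mathrm{pr}\big\{|\hat\Theta_{ij}-\Theta_{ij}|>C(tn^{-1/2}+\psi)\big\}\le 3/p+t^{-2}.$$

**Theorem 3.2 (Lower bounds).** *Let $d\ge2b$ and $\nu>1$. There are positive constants $c$ and $p_1$, depending only on $(K,b,\kappa,\nu)$, such that if $n\ge\log p$, $0\le m\le n$ and $p\ge\max(p_1,s^\nu)$, then*

$$\inf_{\check\theta_1}\ \sup_{\mathcal F(d,b,\kappa)}\mathrm{pr}\big(\|\check\theta_1-\theta_1\|^2\ge c\psi\big)\ge1/3 .$$

*If $\nu>2$, then also*

$$\inf_{\check\Theta_{12}}\ \sup_{\mathcal F(d,b,\kappa)}\mathrm{pr}\big\{|\check\Theta_{12}-\Theta_{12}|\ge c(n^{-1/2}+\psi)\big\}\ge1/3 .$$

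*The infima are over all estimators.*

The case $m=0$ also applies to every estimator that uses only category 1, whatever the design. For example, $d=10$, $b=5$ and $\kappa=100$ give $\gamma\approx0.20$. Ignoring logarithms, the best column error from one tissue is then about $n^{-1/10}$, against $n^{-1/2}$ from two paired tissues.

This gap occurs even when $p<n$. The column bound allows $p=n^\alpha$ with $1-\gamma<\alpha<1$, which lies within the regime $(p+q)(\log p)/n\to0$ of Xie et al. (2016).

When $m=0$, the pilot is trivial and $\hat\theta_j$ is a best-subset estimator that ignores the layers. Without pairing, therefore, a single-layer method already attains the minimax rate.

For a single entry, a small paired subsample suffices. The next statement follows from the two theorems by solving $\psi=O(n^{-1/2})$.

**Corollary 3.3.** *Fix $K$, $\kappa$ and $d\ge2b$, and let $p=\lceil n^\alpha\rceil$ with $\alpha>2$. If $b\rho^2<1$, then $\Theta_{12}$ can be estimated at rate $n^{-1/2}$, uniformly over $\mathcal F(d,b,\kappa)$, with $m=0$. If $b\rho^2\ge1$, this rate is attainable if and only if $m$ is at least of order*

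$$n^{(1-2\gamma)/(2-2\gamma)}(\log p)^{1/(1-\gamma)} .$$

The displayed quantity is $o(n^{1/2})$. We next show that the slow rate is not caused by the search for the edges of the layers.

**Theorem 3.4 (Known graphs).** *Let $d\ge2b$, $m'=\max(m,1)$ and $p\ge4b^6(n/m')^{1-\gamma}$. There is a graph such that, over the members of $\mathcal F(d,b,\kappa)$ whose layers all have exactly this graph,*

$$\inf_{\check\theta_1}\ \sup\ \mathrm{pr}\Big\{\|\check\theta_1-\theta_1\|^2\ge \frac{c}{(m')^{1-\gamma}n^{\gamma}}\Big\}\ge1/2 .$$

*Here $c>0$ depends only on $(K,\kappa)$.*

Now suppose that only Conditions 1 and 2 are imposed, with $d\ge4$. Theorem 3.1 applies with $b=2d-1$, and Theorem 3.2 with $b=\lfloor d/2\rfloor$. The ratio of the two exponents tends to one as $d\to\infty$, uniformly in $\kappa$. When $d$ and $\kappa$ both grow, each exponent is asymptotic to $4/(\kappa^{1/2}\log d)$. Tracking the dependence on $\kappa$ gives a separation even for strong edges.

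**Theorem 3.5 (Detection of a strong aggregate edge).** *Assume only Conditions 1 and 2, with $d\ge4$ and $\kappa\ge36$. Put $b=\lfloor d/2\rfloor$ and let $p\ge b^{4\sqrt\kappa}$. Consider testing*

$$H_0:\Theta_{12}=0\qquad\text{against}\qquad H_1:|\Theta_{12}|/(\Theta_{11}\Theta_{22})^{1/2}\ge1/7 .$$

*(i) If $m=0$ and $n\le(2K)^{-1}b^{\sqrt\kappa/7}\log p$, the two worst-case error probabilities of every test sum to at least $0.9$.*

*(ii) If $m\ge Cd^4\kappa^6\log p$, where $C$ is an absolute constant, some test has both error probabilities at most $1/p$.*

## 4 A least favorable example

### 4.1 Category-specific and systemic networks

Fix an integer $\ell\ge2$ and a number $0<a\le\rho$. Put

$$M=b^\ell,\qquad \delta=a^2\rho^{2\ell-2},$$

and suppose that $p\ge4M$. We arrange the genes in levels $0,\ldots,\ell$. For $h\ge1$, level $h$ consists of two copies of a set of $b^{\ell-h}$ nodes. The two nodes of level $\ell$ are genes 1 and 2. Level 0 contains the remaining $p_0\ge p/2$ genes.

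A *configuration* $\xi$ selects $M$ genes from level 0, divides them into $M/b$ labeled groups of size $b$, and gives each selected gene a sign. Let $G_1$ be the $(M/b)\times p_0$ matrix whose $g$th row has entries $\pm b^{-1/2}$, with these signs, on group $g$ and is zero elsewhere. For $h\ge2$, let

$$G_h=b^{-1/2}\,I_{b^{\ell-h}}\otimes(1,\ldots,1),$$

where the row vector has length $b$. Then $G_hG_h^{\mathrm T}=I$ for all $h$. The vector $u_\xi=(G_\ell\cdots G_1)^{\mathrm T}$ has entries $\pm M^{-1/2}$ on the selected genes and is zero elsewhere.

Take independent standard Gaussian vectors $V_0$ and $\varepsilon_h^{(i)}$. For the two copies $i=1,2$, set

$$\begin{aligned}V_1^{(i)}&=2^{-1/2}aG_1V_0+(1-a^2)^{1/2}\varepsilon_1^{(i)},\\ V_h^{(i)}&=\rho G_hV_{h-1}^{(i)}+(1-\rho^2)^{1/2}\varepsilon_h^{(i)}\qquad(h=2,\ldots,\ell).\end{aligned}\tag{4}$$

Let $\Gamma_\xi$ be the covariance matrix of the resulting vector $V\in\mathbb R^p$. We also need a reference model, labeled $\varnothing$. Its covariance $\Gamma_\varnothing$ is obtained by generating $V$ and then replacing $V_0$ by an independent copy. Since $G_1V_0$ is standard Gaussian, $\Gamma_\varnothing$ does not depend on $\xi$.

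Call levels $0$ and $\ell$ *outer* and the others *inner*. Let $R$ be diagonal, with entries $1$ on outer genes and $-1$ on inner genes. For $\Gamma=\Gamma_\xi$ or $\Gamma_\varnothing$, the layers are

$$\Sigma_0=\Gamma,\qquad \Sigma_1=\cdots=\Sigma_K=R\Gamma R .\tag{5}$$

Thus all the networks have the same edges and edge strengths, and differ only in some signs.

### 4.2 Aggregate networks

The covariances between inner and outer genes cancel when the layers are added:

$$\Sigma_0+\Sigma_k=2\begin{pmatrix}\Gamma_{\rm outer}&0\\0&\Gamma_{\rm inner}\end{pmatrix}.\tag{6}$$

Within one category, the inner genes carry no information about $\xi$, although they transmit all the dependence between levels $0$ and $\ell$. The information in the data is controlled by

$$\Lambda=\frac{(K+1)ma^2}{b(1-a^2)}+\frac{Kn\delta}{M(1-\delta)},$$

whose two terms come from the paired and the unpaired individuals.

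**Proposition 2.** *The models (5) have the following properties.*

*Property* 1. Each belongs to $\mathcal F(2b,b,\kappa)$.

*Property* 2. Under $\xi$, $\Theta_{12}=0$, and the level-0 part of $\theta_1$ is $-\delta^{1/2}u_\xi/\{2^{3/2}(1-\delta)\}$. Under $\varnothing$, $\Theta_{12}=-\delta/\{4(1-\delta)\}$, and genes 1 and 2 have partial correlation $\delta/(2-\delta)$.

*Property* 3. Enlarge the data by revealing $Z,X_1,\ldots,X_K$ for every paired individual, and let $P_\xi$ and $P_\varnothing$ be the laws of the enlarged data. If $\xi$ and $\xi'$ have $H$ selected genes in common, then

$$\int\frac{dP_\xi\,dP_{\xi'}}{dP_\varnothing}\le e^{\Lambda H},\qquad \mathrm{KL}(P_\xi\,\|\,P_\varnothing)\le\frac{\Lambda M}2,$$

where $\mathrm{KL}$ denotes Kullback–Leibler divergence.

## 5 Discussion

In the two-layer model, pairing was used to identify the layers. Our results show that it also governs the accuracy attainable for the aggregate network, which needs no pairing to be identified. Under the conditions of Theorems 3.1 and 3.2, the squared column error has order $(\log p)/n$ only when a fixed fraction of the individuals is paired, provided that $n/\log p\to\infty$. In the setting of Corollary 3.3, fewer than $n^{1/2}$ pairs eventually suffice for one entry.

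The results have several limitations. The lower bounds are worst-case statements and rely on the cancellation in (6); they do not exclude faster rates for layers in general position. When only the degree is restricted, the exponent is determined up to a factor $1+O(1/\log d)$. The estimator (3) uses $(d,b,\kappa)$ and exhaustive search, and we have not constructed an adaptive or polynomial-time version.

Finally, the column bound is also a lower bound in spectral norm. Proposition 1 and inequality (7) below show that the pilot attains it under full pairing. The exact spectral-norm rate when $m=o(n)$ remains open.

## Appendix A. Proof of Proposition 1

Let $A=\Omega_0+\Omega_1$, $\Delta_k=\Omega_k-\tilde\Omega_k$ and $F_k=\Sigma_k\Theta$ for $k=0,1$. Because $\Sigma_+=\Sigma_{1-k}A\Sigma_k$, we have $F_k=A^{-1}\Omega_{1-k}$. Moreover,

$$\kappa^{-1/2}F_k^{\mathrm T}F_k\preceq F_k^{\mathrm T}\Omega_kF_k=\Theta\Sigma_k\Theta\preceq\Theta\preceq\tfrac12\kappa^{1/2}I,$$

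so $\|F_k\|^2\le\kappa/2$. The same bound holds for $\tilde F_k$. From $\tilde\Sigma_k-\Sigma_k=\tilde\Sigma_k\Delta_k\Sigma_k$ we obtain the exact identity

$$\Theta-\tilde\Theta=\sum_{k=0}^1\tilde\Theta(\tilde\Sigma_k-\Sigma_k)\Theta=\sum_{k=0}^1\tilde F_k^{\mathrm T}\Delta_kF_k .$$

This proves the first claim.

The spectrum of $A$ lies in $[2\kappa^{-1/2},2\kappa^{1/2}]$. Let $Q$ be the Chebyshev polynomial of degree $r$ for this interval, normalized by $Q(0)=1$. Its maximum modulus on the interval is $2/(\rho^r+\rho^{-r})\le2\rho^r$. Put

$$f_k=\{I-Q(A)\}A^{-1}\Omega_{1-k}e_j .$$

The function $\{1-Q(x)\}/x$ is a polynomial of degree at most $r-1$, or zero if $r=0$. Hence $f_k$ is supported on the ball of radius $r$ about $j$, which has at most $8b^r$ nodes. Each column of $\Delta_k$ has at most $2d+1$ nonzero entries, so $\Delta_kf_k$ has at most $L$. Therefore

$$\theta_j^\circ=\tilde\Theta e_j+\sum_{k=0}^1\tilde F_k^{\mathrm T}\Delta_kf_k$$

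belongs to $\mathcal C_j$. Since $F_ke_j-f_k=Q(A)F_ke_j$, the identity gives

$$\|\theta_j-\theta_j^\circ\|\le\sum_{k=0}^1\|\tilde F_k\|\,\eta\,(2\rho^r)\,\|F_k\|\le2\kappa\eta\rho^r .\qquad\square$$

## Appendix B. Proof of Theorem 3.1

We use the following standard bound, which is Theorem 4.6.1 of Vershynin (2018) applied after whitening. Write $|x|_\Sigma=(x^{\mathrm T}\Sigma x)^{1/2}$.

**Lemma B.1.** *Let $S$ be the second-moment matrix of $N$ independent $\mathcal N(0,\Sigma)$ vectors, and let $\mathcal U$ be a fixed subspace of dimension $D$. There is an absolute constant $C_0$ such that, for $t>0$, with probability at least $1-2e^{-t}$,*

$$|x^{\mathrm T}(S-\Sigma)y|\le C_0\Big\{\Big(\frac{D+t}N\Big)^{1/2}+\frac{D+t}N\Big\}|x|_\Sigma|y|_\Sigma\qquad(x,y\in\mathcal U).$$

*The pilot.* We claim that, with probability at least $1-1/p$,

$$\max_{k=0,1}\|\Delta_k\|\le\eta:=C_1d^2\kappa^{3/2}\{(\log p)/m_*\}^{1/2},\tag{7}$$

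where $C_1$ is absolute. If $m<3\log p$, this follows from $\|\Omega_k-I\|\le\kappa^{1/2}$.

Otherwise $m_1\ge m/5$. Apply Lemma B.1 to $(Y_1,Y_2)$, with $D\le2$ and $t=5\log p$, for each of the at most $2p^2$ sample moments used in Section 2.2. All variances are at most $2\kappa^{1/2}$. Thus, outside an event of probability $4p^{-3}\le1/p$, both $\|\hat\Sigma_k-\Sigma_k\|_\infty$ are at most an absolute constant times $\{\kappa(\log p)/m\}^{1/2}$.

Since $\Omega_k$ is feasible in the definition of the pilot, $\|\tilde\Sigma_k-\Sigma_k\|_\infty\le2\|\hat\Sigma_k-\Sigma_k\|_\infty$. Now $\Delta_k=\Omega_k(\tilde\Sigma_k-\Sigma_k)\tilde\Omega_k$, and the rows of $\Omega_k$ and $\tilde\Omega_k$ have $\ell_1$ norm at most $\{(d+1)\kappa\}^{1/2}$. The symmetric matrix $\Delta_k$ has at most $2d+1$ nonzero entries per row. Hence

$$\|\Delta_k\|\le(2d+1)(d+1)\kappa\|\tilde\Sigma_k-\Sigma_k\|_\infty,$$

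which proves (7). This argument used only Conditions 1 and 2.

*Columns.* Below, $C$ denotes constants depending only on $(d,b,\kappa)$, and $|\cdot|$ applied to a vector means $|\cdot|_{\Sigma_+}$. This norm is equivalent to the Euclidean norm by Condition 1.

Condition on a pilot satisfying (7). Proposition 1 and (2) give $|\theta_j^\circ-\theta_j|^2\le C\psi$. Consider the subspaces spanned by $\theta_j$, $\tilde\Theta e_j$, and $\min(L,p)$ columns from each of $\tilde F_0^{\mathrm T}$ and $\tilde F_1^{\mathrm T}$. Over all $j$ there are at most $p^{2L+1}$ of them, each of dimension at most $2L+2$.

Apply Lemma B.1 to $S$ with $t=(2L+2)\log p$. We have $L\le Cs$, and $\psi\le\{(\log p)/n\}^\gamma$ is as small as we wish when $n/\log p$ is large. Thus, with probability at least $1-2/p$, the bound

$$|x^{\mathrm T}(S-\Sigma_+)y|\le\epsilon|x||y|,\qquad \epsilon=C\psi^{1/2}\le1/2,$$

holds within every one of these subspaces.

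For $x\in\mathcal C_j$, let $z=x-\theta_j$. Since $\Sigma_+\theta_j=e_j$, the objective in (3) differs by a constant from

$$J(z)=z^{\mathrm T}Sz+2z^{\mathrm T}(S-\Sigma_+)\theta_j .$$

The vectors $z$ and $\theta_j$ lie in a common subspace of the collection. Using $2\epsilon|z||\theta_j|\le|z|^2/4+4\epsilon^2|\theta_j|^2$, we get

$$\tfrac14|z|^2-4\epsilon^2|\theta_j|^2\le J(z)\le\tfrac74|z|^2+4\epsilon^2|\theta_j|^2 .$$

The set $\mathcal C_j$ is closed, so the minimum is attained. Comparing it with the value at $\theta_j^\circ$ gives

$$|\hat\theta_j-\theta_j|^2\le7|\theta_j^\circ-\theta_j|^2+32\epsilon^2\Theta_{jj}\le C\psi$$

for all $j$. The total failure probability is at most $3/p$.

*Entries.* Expanding (3) gives

$$\hat\Theta_{ij}-\Theta_{ij}=-(\hat\theta_i-\theta_i)^{\mathrm T}\Sigma_+(\hat\theta_j-\theta_j)-\hat\theta_i^{\mathrm T}(S'-\Sigma_+)\hat\theta_j .$$

On the preceding event, the first term is at most $C\psi$ in absolute value. Given the pilot and $S$, the second has mean zero and variance at most $2|\hat\theta_i|^2|\hat\theta_j|^2/\lfloor n/3\rfloor\le C/n$. Chebyshev's inequality completes the proof. $\square$

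## Appendix C. Proof of Proposition 2

*Property 1.* Conjugation by $R$ preserves eigenvalues and graphs, so it suffices to treat $\Gamma$. Stack the two copies at each level and write (4) as

$$V_h=\rho_hB_hV_{h-1}+(1-\rho_h^2)^{1/2}\varepsilon_h,$$

where $\|B_h\|=1$, $\rho_1=a$, and $\rho_h=\rho$ for $h\ge2$. By induction $\mathrm{var}(V_h)\preceq I$, and hence $\|\mathrm{cov}(V_h,V_l)\|\le\rho^{|h-l|}$. Summing along block rows gives

$$\|\Gamma_\xi\|\le(1+\rho)/(1-\rho)=\kappa^{1/2}.$$

In the other direction, the Cauchy–Schwarz inequality gives

$$\begin{aligned}x^{\mathrm T}\Gamma_\xi^{-1}x&=\|x_0\|^2+\sum_{h=1}^\ell\frac{\|x_h-\rho_hB_hx_{h-1}\|^2}{1-\rho_h^2}\\&\le\|x_0\|^2+\sum_{h=1}^\ell\frac{\|x_h\|^2+\rho_h\|x_{h-1}\|^2}{1-\rho_h}\le\kappa^{1/2}\|x\|^2 .\end{aligned}\tag{8}$$

The matrix $\Gamma_\varnothing$ is block diagonal, and its two blocks are principal submatrices of $\Gamma_\xi$. Thus Condition 1 holds in all cases.

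By the first line of (8), every edge under $\xi$ lies in a clique formed by a node of positive level and its $b$ inputs. Each node belongs to at most two such cliques, so its degree is at most $2b$. Under $\varnothing$, level 0 is isolated, and the only new edges join the two copies of a level-1 node, which then has degree at most $b+1$. This proves Condition 2.

For Condition 3, identify the two copies at each positive level. This map is at most two-to-one and does not increase distances. In its image, the edges are covered by cliques of size $b+1$, with each node in at most two. A node at distance $t\ge1$ from a given center shares one of its cliques with a node at distance $t-1$, so it has at most $b$ neighbors at distance $t+1$. A ball of radius $t$ in the image therefore has at most $1+2(b+\cdots+b^t)\le4b^t$ nodes. Its preimage has at most $8b^t$.

*Property 2.* Put

$$U_h=2^{-1/2}(V_h^{(1)}+V_h^{(2)}),\qquad W_h=2^{-1/2}(V_h^{(1)}-V_h^{(2)}).$$

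By (4), the sequence $(W_h)$ is independent of $(V_0,U_1,\ldots,U_\ell)$, and

$$\mathrm{var}(U_h)=I,\qquad \mathrm{var}(W_h)=(1-a^2\rho^{2h-2})I .$$

Under $\xi$, $\mathrm{cov}(U_1,V_0)=aG_1$ and $\mathrm{cov}(U_\ell,V_0)=\delta^{1/2}u_\xi^{\mathrm T}$. Under $\varnothing$, both vanish.

Let $v$ denote the level-0 coordinates, let $y_1,y_2$ denote those of genes 1 and 2, and put $y_\pm=2^{-1/2}(y_1\pm y_2)$. The quadratic form of $\Gamma_{\rm outer}^{-1}$ is

$$\|v\|^2+\frac{(y_+-\delta^{1/2}u_\xi^{\mathrm T}v)^2+y_-^2}{1-\delta}\quad\text{under }\xi,\qquad \|v\|^2+y_+^2+\frac{y_-^2}{1-\delta}\quad\text{under }\varnothing .$$

By (6), the outer block of $\Theta$ is $\Gamma_{\rm outer}^{-1}/2$. Reading off coefficients gives the stated entries, together with $\Theta_{11}=\Theta_{22}=(2-\delta)/\{4(1-\delta)\}$ under $\varnothing$.

*Property 3.* For a matrix $T$ with $\|T\|<1$, let $Q_T$ be the centered Gaussian law with covariance

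$$I+E_T,\qquad E_T=\begin{pmatrix}0&T^{\mathrm T}\\T&0\end{pmatrix}.$$

Gaussian integration gives

$$\int\frac{dQ_T\,dQ_{T'}}{dQ_0}=\det(I-E_TE_{T'})^{-1/2}=\det(I-TT'^{\mathrm T})^{-1}.\tag{9}$$

The integral converges because $(I+E_T)^{-1}\succ I/2$, and likewise for $T'$. Also, $\mathrm{KL}(Q_T\|Q_0)=-\frac12\log\det(I-TT^{\mathrm T})$, which is half the logarithm of (9) at $T'=T$. For a square matrix $N$ with $\|N\|<1$ and nuclear norm $\|N\|_*$,

$$-\log\det(I-N)=\sum_{j\ge1}\frac{\mathrm{tr}(N^j)}j\le\frac{\|N\|_*}{1-\|N\|}.\tag{10}$$

Each paired individual supplies $K+1$ independent copies of $V$, namely $Z,RX_1,\ldots,RX_K$. The law of $W_1$, and that of the later levels given level 1, is the same in all the models. The likelihood ratio of one copy against $\varnothing$ is therefore that of $(V_0,U_1)$, which is $dQ_T/dQ_0$ with $T=aG_1$.

Let $G_1'$ correspond to $\xi'$. The matrix $G_1G_1'^{\mathrm T}$ has spectral norm at most one, and is a sum of $H$ rank-one matrices of norm $1/b$. By (10), each copy contributes at most $a^2H/\{b(1-a^2)\}$ to the logarithm of the integral.

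For an unpaired individual, (6) shows that the inner genes are independent of the outer genes, and their law is the same in all the models. After division by $2^{1/2}$, the likelihood ratio is that of $(V_0,U_\ell)$, so $T=\delta^{1/2}u_\xi^{\mathrm T}$. Since $|u_\xi^{\mathrm T}u_{\xi'}|\le H/M$, its contribution is at most $\delta H/\{M(1-\delta)\}$.

Adding over the $(K+1)m$ copies and the at most $Kn$ unpaired individuals gives $\Lambda H$. Taking $\xi'=\xi$ and halving gives the bound on the divergence. $\square$

## Appendix D. Proof of Theorem 3.2

We first record two consequences of Proposition 2. Lower bounds for the enlarged data also hold for the observed data.

**Lemma D.1.** *Give $\xi$ a prior under which $\mathrm{pr}(u_\xi^{\mathrm T}u_{\xi'}>1/2)\le\pi<1$ for every fixed $\xi'$ in its support. Then, averaging over the prior, every estimator satisfies*

$$\mathrm{pr}\big(\|\check\theta_1-\theta_1\|^2<\delta/32\big)\le\frac{\Lambda M/2+\log2}{\log(1/\pi)} .$$

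*Proof.* Rescale the level-0 part of $\check\theta_1$ according to Property 2 to obtain an estimator $\check u$ of $u_\xi$. The stated event implies the event $\mathcal E=\{\|\check u-u_\xi\|<1/2\}$. Two unit vectors at distance less than $1/2$ from the same point have inner product greater than $1/2$. Hence $\mathcal E$ has probability at most $\pi$ if the data are drawn from $P_\varnothing$ independently of $\xi$.

The divergence of the true joint law from this product law is at most $\Lambda M/2$. By the data-processing inequality applied to $\mathcal E$, it is at least $\mathrm{pr}(\mathcal E)\log(1/\pi)-\log2$. $\square$

Call the uniform distribution on configurations with all signs positive the *uniform prior*. Under it, the overlap $H$ with any fixed configuration satisfies

$$E\binom Hh\le\binom Mh\Big(\frac M{p_0}\Big)^h\le\binom Mh\Big(\frac{2M}p\Big)^h .\tag{11}$$

**Lemma D.2.** *Let $\bar P$ be the average of $P_\xi$ under the uniform prior. Its total variation distance from $P_\varnothing$ is at most $\frac12\{\exp(2M^2e^\Lambda/p)-1\}^{1/2}$.*

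*Proof.* By Property 3 and (11),

$$1+\chi^2(\bar P\,\|\,P_\varnothing)\le Ee^{\Lambda H}=\sum_h(e^\Lambda-1)^hE\binom Hh\le\Big(1+\frac{2Me^\Lambda}p\Big)^M .$$

Total variation is at most half the square root of the $\chi^2$ divergence. $\square$

To prove the theorem, take $\ell=r+2$ and $a^2=c_1\rho^2(\log p)/m_*$, where $c_1\in(0,1]$ will be chosen. By (2),

$$s\le M\le b^3s\le b^3p^{1/\nu},\qquad c_1\rho^6\psi\le\delta\le c_1\psi,\qquad \Lambda\le\frac{(2K+1)c_1}{1-\rho^2}\log p .\tag{12}$$

In particular, $p\ge4M$ for large $p$. By Property 1, all the models lie in $\mathcal F(d,b,\kappa)$.

*Columns.* Under the uniform prior, $u_\xi^{\mathrm T}u_{\xi'}=H/M$. Inequality (11) with $h=\lceil M/2\rceil$ shows that we may take $\pi=(8M/p)^{M/2}$. The bound of Lemma D.1 is then at most

$$\frac{\Lambda+1}{(1-1/\nu)\log p-\log(8b^3)} .$$

This is at most $1/2$ when $c_1$ is small and $p$ is large. Since $\delta\ge c_1\rho^6\psi$, the first claim follows.

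*Entries.* If $\nu>2$, choose $c_1$ so that also $\Lambda\le(1/2-1/\nu)\log p$. Then $M^2e^\Lambda/p\le b^6p^{1/\nu-1/2}$, so the distance in Lemma D.2 is at most $1/3$ for large $p$. By Property 2, $\Theta_{12}=0$ under every $\xi$, whereas $\Theta_{12}\le-\delta/4$ under $\varnothing$. Every estimator therefore errs by at least $\delta/8$, with probability at least $1/3$, under one of these models.

For the term $n^{-1/2}$, compare the model with all $\Sigma_k=I$ to the model with all

$$\Sigma_k=I+t(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}),\qquad t=c_2n^{-1/2},\quad 0<c_2\le\rho .$$

Both belong to $\mathcal F(d,b,\kappa)$, and their values of $\Theta_{12}$ differ by at least $t/2$. The data are a function of at most $2Kn$ independent latent vectors. The divergence of the second model from the first is thus at most

$$-Kn\log(1-t^2)\le Kc_2^2/(1-\rho^2).$$

For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/3$. Every estimator then errs by at least $t/4$, with probability at least $1/3$, under one of the two models. Taking the larger of the two lower bounds completes the proof. $\square$

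## Appendix E. Proof of Theorem 3.4

Define $s$, $\psi$ and $r$ as in Section 2.1, with $m'$ in place of $m_*$ and $1$ in place of $\log p$. Relations (2) hold with the same replacements. Take $\ell=r+5$ and $a^2=c_1\rho^2/m'$. As in (12),

$$32\le M\le b^6s\le p/4,\qquad \delta\ge\frac{c_1\rho^{12}}{(m')^{1-\gamma}n^\gamma},\qquad \Lambda\le\frac{(2K+1)c_1}{1-\rho^2}.$$

Choose $c_1$ so that the last bound equals $1/16$.

Fix the selected genes and their groups, and draw their signs independently and uniformly. Changing these signs conjugates each layer by a diagonal sign matrix, so the graph is fixed. Hoeffding's inequality allows $\pi=e^{-M/8}$ in Lemma D.1. The bound of that lemma is then at most $1/4+8(\log2)/M<1/2$. $\square$

## Appendix F. Proof of Theorem 3.5

For (i), take $a=\rho$, and let $\ell$ be the smallest integer with $\delta=\rho^{2\ell}\le1/2$. Since $\kappa\ge36$, we have $\rho^2\ge25/49>1/2$. Hence $\ell\ge2$ and $1/4<\delta\le1/2$. By Property 2, every $\xi$ satisfies $H_0$, and $\varnothing$ satisfies $H_1$.

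The inequalities $2/\sqrt\kappa\le\log(1/\rho)\le2/(\sqrt\kappa-1)$ give

$$\frac{\sqrt\kappa}7\le\frac{(\sqrt\kappa-1)\log2}4\le\ell\le1+\frac{\sqrt\kappa\log2}4\le\frac{\sqrt\kappa}2 .$$

Thus $p\ge4M$ and $\Lambda\le Kn/M\le\frac12\log p$. It follows that

$$2M^2e^\Lambda/p\le2b^{\sqrt\kappa}p^{-1/2}\le2b^{-\sqrt\kappa}\le1/32 .$$

The distance in Lemma D.2 is at most $\frac12(e^{1/32}-1)^{1/2}<0.1$, which proves (i).

For (ii), Condition 1 gives $\Theta\succeq\frac12\kappa^{-1/2}I$, so $|\Theta_{12}|\ge\kappa^{-1/2}/14$ under $H_1$. By (7) and the first part of Proposition 1, with probability at least $1-1/p$,

$$\|\tilde\Theta-\Theta\|\le C_1d^2\kappa^{5/2}\{(\log p)/m\}^{1/2}<\kappa^{-1/2}/28,$$

provided that the absolute constant $C$ is large enough. The test that rejects when $|\tilde\Theta_{12}|>\kappa^{-1/2}/28$ has the stated error probabilities. $\square$
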